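\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newcommand{\w}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\problem}[3]{\par\medskip\noindent{\bf #1}\\
INSTANCE: #2\\ QUERY: #3\par\medskip}

\begin{document}
\title{Hardness of Approximating the Isoperimetric Outlier Set
of Trees and Affinity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daneshgar, Javadi and Shariat Razavi call a data point a $(k,\alpha)$-outlier
if it lies in no optimal isoperimetric $k$-clustering once the potential is
scaled by $\alpha$ or more, and they propose to approximate the set of such
points by clustering a minimum spanning tree. We show that, unless $P=NP$, no
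polynomial-time algorithm can even tell whether at most $n^\eps$ or at least
$n-n^\eps$ of the $n$ points are outliers of this tree. This holds with their
own kernel and potential, for $0/1$ vectors of unbounded dimension, with $k$
and $\alpha$ in the input. On the complete affinity graph the same question is
$\Pi_2^p$-hard, already for $k=2$. Under the Exponential Time Hypothesis, the
problem on trees needs superpolynomial time however ties between optimal
clusterings are broken. For explicitly given integer weights we prove matching
upper bounds: recognizing an outlier is $coNP$-complete on trees and
$\Pi_2^p$-complete on graphs, even of treewidth two.
\end{abstract}

\section{Introduction}

\subsection{An overview of main results}
Outlier detection is the task of finding the data points that belong to no
cluster. In isoperimetric clustering the clusters need not cover the data, so
the objective itself can be used to say what an outlier is. Daneshgar, Javadi
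and Shariat Razavi \cite{DJS} do this by giving each point a potential, its mean
distance to the data, and multiplying the potential by a parameter $\beta$.
Their \emph{outlier set} $O_{k,\alpha}$ consists of the points left out by every
optimal $k$-clustering for every $\beta\ge\alpha$. For one value of $\beta$ an
optimal clustering of a tree can be found quickly. They therefore approximate
the outlier set by a binary search over the parameter on a minimum spanning
tree. They regard extracting all the outlier sets as hard, but prove neither a
lower bound nor an approximation guarantee.

In this article we ask what guarantee such a procedure could have. The results
have two aspects.

{\bf Approximation aspects}: Answering $n/2$ estimates the number of outliers
with error at most $n/2$. We show that, for any fixed $\eps>0$, achieving error
less than $n/2-n^\eps$ is $NP$-hard on the minimum spanning tree
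(Theorem~\ref{thm:tree}). The hard instances are actual data sets of $0/1$
vectors, with all weights computed from the data as in \cite{DJS}. The
dimension, $k$ and $\alpha$ are part of the input.

That proof uses ties and a disconnected cluster, both of which the definition
allows. One might hope to escape it by considering only connected clusters, or
only the output of a fixed exact algorithm. Theorem~\ref{thm:robust} shows that
under the Exponential Time Hypothesis (ETH) every such variant still needs
superpolynomial time.

{\bf Complexity aspects}: On the complete affinity graph the problem is
$\Pi_2^p$-hard for two clusters (Theorem~\ref{thm:graph}). For integer weights
given in binary, recognizing an outlier is $coNP$-complete on trees and
$\Pi_2^p$-complete in general (Proposition~\ref{pro:upper}). In both cases it
lies one level higher in the polynomial hierarchy than clustering does. In
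particular, on general graphs even polynomially many calls to an \emph{exact}
clustering routine do not suffice, unless the hierarchy collapses.

These are worst-case results. They do not cover data of bounded dimension, or
the rule by which \cite{DJS} selects a preferred $\alpha$.

\subsection{Background and related work}
Higher isoperimetric numbers were studied in \cite{DHJ}. Daneshgar and Javadi
\cite{DJ} proved that on trees the min-max decision problem takes linear time
for subpartitions and is $NP$-complete for partitions. Potentials and the set
$O_{k,\alpha}$ come from \cite{DJS}, where it is also shown that minimizing the
number of points left out by \emph{one} optimal clustering is $NP$-hard on trees.

Later work likewise puts a budget on the points left out by one clustering.
Javadi and Ashkboos \cite{JA} solve this problem on trees when the clusters are
connected, and Alimi, Daneshgar and Foroughmand-Araabi \cite{ADF} treat the mean
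objective. Parameterized hardness of the partition problem is proved in
\cite{JN}. These results do not determine the complexity of $O_{k,\alpha}$,
whose definition ranges over all optimal clusterings and all scales. We know of
no earlier lower bound for it.

Several ingredients are borrowed. Encoding a number problem by vertices of
degree two that are shared between two clusters is classical (see Mohar
\cite{Mohar}). Our $\Pi_2^p$-hardness starts from a problem of Eggermont and
Woeginger \cite{EW}. The recursion in Section~\ref{sec:robust} is in the spirit
of the lower bounds for parametric shortest paths \cite{Car,MS}. Realizing
nearly equal distances by $0/1$ vectors with shared coordinates is a standard
device. The main work here is to control all minimizers at all scales when the
flows, weights and potentials are all determined by the same distances.

\section{The outlier model and main theorems}

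Let $G=(V,E,\w,\ph,p)$ be a graph on $n$ vertices with positive vertex weights
$\w$, positive edge flows $\ph$ and a potential $p$. Functions are extended to
sets by summation, and $\pa A$ is the set of edges leaving $A$. For nonempty
$A\subseteq V$ put
\[
\rho_\beta(A):=\frac{\ph(\pa A)+\beta\,p(A)}{\w(A)}.
\]
A \emph{$k$-subpartition} is a family of $k$ disjoint nonempty sets, its
\emph{parts}. It \emph{covers} the vertices of its parts. It is a
\emph{minimizer at $\beta$} if the largest $\rho_\beta$ of a part is as small
as possible.

\begin{defin}[\cite{DJS}]
The outlier set $O_{k,\alpha}(G)$ is the set of vertices that are covered by no
minimizer at any $\beta\ge\alpha$.
\end{defin}

Fix a rational scale $\sigma>0$. A data set $X\subset\mathbb R^d$ of $n$ points
is weighted as in \cite{DJS}, by
\begin{equation}\label{eq:model}
\ph(xy)=e^{-\|x-y\|_2/\sigma},\qquad \w(x)=\sum_{y\ne x}\ph(xy),\qquad
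p(x)=\frac1n\sum_{y\in X}\|x-y\|_2 .
\end{equation}
We write $G_X$ for the complete graph with these weights, and $T_X$ for a
Euclidean minimum spanning tree with the inherited weights. The results hold for
every choice of this tree. They also hold if $\w(x)$ includes the term $y=x$, or
if in $T_X$ it is summed over tree edges only. An \emph{integer graph} is a
connected graph with $\w\equiv1$ and with positive integer flows and potentials
written in binary. The rational number $\alpha$ is always written in binary.

Fix $\eps\in(0,1)$. An instance $(G,k,\alpha)$ is \emph{noisy} if
$|O_{k,\alpha}(G)|\ge n-n^\eps$ and \emph{clean} if
$|O_{k,\alpha}(G)|\le n^\eps$. It is \emph{strongly clean} if, at some
$\beta\ge\alpha$, every minimizer covers at least $n-n^\eps$ vertices.

\problem{OUTLIER GAP}{A triple $(G,k,\alpha)$ that is either noisy or clean.}
{Is it noisy?}

We denote the length of the input by $I$. The graphs $G_X$ and $T_X$ are given
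by listing $X$.

\begin{thm}\label{thm:tree}
OUTLIER GAP is $coNP$-hard for the trees $T_X$ with $X\subseteq\{0,1\}^d$, and
for integer trees, where $d$ and $k$ are part of the input. Under ETH there is
$c>0$ such that, for every sufficiently large fixed $k$, neither version can be
solved in time $O(I^{ck})$.
\end{thm}

\begin{thm}\label{thm:graph}
For $k=2$, it is $\Pi_2^p$-hard to distinguish noisy from strongly clean
instances. This holds for the graphs $G_X$ with $X\subseteq\{0,1\}^d$, where $d$
is part of the input, and for integer graphs of treewidth two.
\end{thm}

\begin{thm}\label{thm:robust}
Under ETH, no algorithm distinguishes noisy from strongly clean instances in
time $I^{o(\log I)}$. This holds for the trees $T_X$ with
$X\subseteq\{0,1\}^d$, and for integer trees, where $d$ and $k$ are part of the
input.
\end{thm}

Suppose that a rule selects a nonempty family of minimizers at each $\beta$, and
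that outliers are defined using only the selected ones. A noisy instance still
has at least $n-n^\eps$ outliers, and a strongly clean one has at most $n^\eps$.
So Theorems~\ref{thm:graph} and~\ref{thm:robust} apply to every such rule.

\begin{prop}\label{pro:upper}
For integer $\w,\ph,p$ written in binary, deciding whether a given vertex lies
in $O_{k,\alpha}(G)$ is $\Pi_2^p$-complete, even for $k=2$ and treewidth two. On
trees it is $coNP$-complete, and it is solvable in polynomial time if
$\w,\ph,p$ are written in unary.
\end{prop}

The proof is in the Appendix. The last assertion shows that hard integer trees
need large numbers. In the model (\ref{eq:model}), the kernel produces such
numbers from $0/1$ data.

\section{Hub systems and their realization as data sets}\label{sec:hub}

In this section we introduce systems of linear inequalities that clusters can
express, and we turn each system into a data set. Let $s$ be a sufficiently
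large integer and $\mu:=2^s$. Put $\kappa:=e^{2/\sigma}$ when constructing a
data set, and $\kappa:=2$ when constructing an integer graph. A \emph{power}
means a number $\kappa^j$ with $j$ a nonnegative integer. A number required to
exceed a stated bound is chosen within a constant factor of that bound.

\subsection{Hub systems}
A \emph{hub system} is a loopless multigraph whose vertices are called
\emph{hubs} and whose edges are called \emph{links}. Each link $e$ has a positive
end, a negative end and a finite nonempty set $\Xi_e$ of real \emph{values}. An
\emph{assignment} $\xi$ selects a value $\xi_e\in\Xi_e$ for each link. Each hub
$h$ has a \emph{form}
\[
f_h(\xi,t)=c_h+b_ht+\sum_{e\text{ positive at }h}\xi_e
-\sum_{e\text{ negative at }h}\xi_e,\qquad b_h\in\{-1,0,1\}.
\]
The system also specifies
\begin{itemize}
\item an integer $k\ge2$, at most the number of hubs;
\item a hub $v$ with $b_v=0$, called the \emph{probe}, and a time $t_1\ge1$;
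\item a power $F$ that is at least $\mu^3$ and at least
$\max\Xi_e-\min\Xi_e$ for every $e$.
\end{itemize}
A \emph{pin} is a hub other than $v$ that has no links and has form $0$.

Define a graph $H$ as follows. A link with values $\xi^0<\dots<\xi^q$ becomes a
path with edges $e_0,\dots,e_q$ from its negative to its positive end. Every
edge has flow $F$. The vertex $x$ between $e_{j-1}$ and $e_j$ gets
$a_x:=-(\xi^j-\xi^{j-1})$ and $b_x:=0$. Put
\begin{equation}\label{eq:g}
g_t(A):=\ph(\pa A)+\sum_{x\in A}(a_x+b_xt).
\end{equation}
It remains to define $a_h$ for hubs. Given $\xi$, cut $e_j$ on each link whose
value is $\xi^j$, and let $A_h(\xi)$ be the resulting component of $h$. Such a
link contributes $F-(\xi^j-\xi^0)$ to $g_t$ at its negative end and
$F-(\xi^q-\xi^j)$ at its positive end. We can therefore choose $a_h$ so that
\begin{equation}\label{eq:canon}
g_t(A_h(\xi))=f_h(\xi,t)\quad\text{for all $\xi$ and $t$.}
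\end{equation}
The \emph{level} of a subpartition at time $t$ is the largest $g_t$ of a part.

\begin{lem}\label{lem:link}
A nonempty set containing no hub has $g_t\ge F$. For every subpartition of $H$
there is an assignment $\xi$ such that every part $A$ satisfies
\[
g_t(A)\ge\sum_{\text{hubs }h\in A}f_h(\xi,t)-2F\,\ell(A),
\]
where $\ell(A)$ is the number of links whose whole path, including both ends,
lies in $A$.
\end{lem}
\begin{IEEEproof}
An interval of interior vertices of a link $e$ has
$g_t\ge2F-(\max\Xi_e-\min\Xi_e)\ge F$. This gives the first claim.

If a link lies wholly in one part, cut it anywhere. Its contribution to that
part is $2F$ less than its two contributions to (\ref{eq:canon}) together.

Otherwise take, at each end, the longest initial segment of the path lying in
the part of that hub, or just the hub if it is not covered. The two segments are
disjoint. Cut an edge that separates them. Extending a segment up to this edge
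keeps its one boundary edge and adds only negative $a_x$. So each segment
contributes at least as much as in (\ref{eq:canon}). Any further interval that a
part has on the link contributes positively. Summing over the links proves the
second claim.
\end{IEEEproof}

\begin{lem}\label{lem:transfer}
Suppose that a hub system is constructible in time $s^{O(1)}$ and that its
numbers are bounded by $2^{s^{O(1)}}$. In time $s^{O(1)}$ one can construct
$\alpha$ together with a set $X\subseteq\{0,1\}^d$ or an integer graph,
according to the choice of $\kappa$. The following statements hold for $G_X$,
for the integer graph, and also for $T_X$ if the system is a forest. In them,
$1\le\lambda\le\mu^2$, and subpartitions are $k$-subpartitions of $H$.
\begin{enumerate}
\item[(a)] Suppose that for every $t\in[0,t_1]$ some subpartition has level at
most $\lambda$, and that for every $t\ge0$ each subpartition covering $v$ has
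level at least $\mu\lambda$. Then the instance is noisy.
\item[(b)] Suppose that at some $t\in[1,t_1-\mu\lambda]$ some subpartition has
level at most $\lambda$, and each subpartition not covering $v$ has level at
least $\mu\lambda$. Then the instance is strongly clean.
\item[(c)] (Not asserted for $G_X$.) Suppose that $t_1\ge\mu+1$, and that some
subpartition covers $v$ and consists of single pins and sets with $g_1\le-\mu$.
Suppose also that there is a set $U$ of fewer than $k$ hubs such that every
nonempty set avoiding $U$ consists of pins or has $g_1\ge\mu$. Then the instance
is clean.
\end{enumerate}
All cycles of the integer graph lie in $H$.
\end{lem}

The rest of this section proves the lemma.

\subsection{Anchors and ground sites}
Let $r\le2^s$ be an integer that is at least the number of hubs. It is fixed
below. Choose a power $F'\ge\sum_x|a_x|+rt_1+\mu^3$. Add $k$ vertices, the
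\emph{anchors}, each joined to $v$ by an edge of flow $F'$. Give each anchor $w$
the function $a_w+b_wt:=r(t_1-t)-F'$, and subtract the sum of these $k$ functions
from the function of $v$. Now $b_v=kr$. Call the new graph $H^+$, and define
$g_t$ on it by (\ref{eq:g}). For $t\ge0$:
\begin{enumerate}
\item[(A1)] In a set avoiding $v$, each anchor contributes $r(t_1-t)$.
\item[(A2)] A set containing $v$ and all the anchors has the same $g_t$ as its
intersection with $V(H)$ had in $H$.
\item[(A3)] A set containing $v$ but not all the anchors has $g_t\ge\mu^3$.
\end{enumerate}
For (A3), each missing anchor adds $2F'-rt_1+rt$ to the value in $H$, and that
value is at least $-\sum_x|a_x|-rt$.

The constants $a_x$ will be supplied by edges to vertices that no minimizer
covers. Let $M$ be an integer that is at least the total flow of $H^+$ plus
$\sum_{x\in V(H^+)}|a_x|$. We build a graph whose vertices are called
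\emph{sites}, each with an integer \emph{slope} $b(y)$.
\begin{itemize}
\item A vertex $x\ne v$ of $H^+$ becomes a \emph{block} $K_x$ consisting of one
site of slope $b_x$. The block $K_v$ is a path of $r$ sites, each of slope $k$.
The edges of $H^+$ are kept, those at $v$ being attached to the first site of
$K_v$. Thus the slopes in $K_x$ lie in $[-r,r]$ and sum to $b_x$.
\item All other sites are \emph{ground sites}. One of them, $z$, is joined by an
edge of flow $1$ to one site in each component of $H^+$. Another, $z'$, is
isolated.
\item Ground leaves are attached to one site of each block $K_x$. Their flows are
powers, chosen so that the total flow from $K_x$ to ground sites is within $2$ of
\[
w_x:=a_x-Mb_x+2rM|K_x|\ \ge\ M.
\]
A greedy expansion in base $\kappa$ needs $O(\log w_x)$ leaves. All pins receive
identical leaves.
\end{itemize}
Let $N$ be the number of sites and $\Theta:=6N^2M$. The edges inside $K_v$ get as
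their flow a power that is at least $\Theta$. Ground sites get slope $8N^2$,
except that the slope of $z'$ is allowed to be larger.

We have $N-r\le s^{c_0}$ for a constant $c_0$ independent of $r$. Take
$r:=s^{\lceil(c_0+1)/\eps\rceil}$. For large $s$,
\begin{equation}\label{eq:sizes}
2(N-r)\le r^\eps,\qquad M\ge\mu\ge20N^2,\qquad \kappa^{-8N^2}\le N^{-2}.
\end{equation}

A data set will reproduce the site graph only approximately. A weighted graph is
a \emph{copy} of the site graph if each site is represented by $\nu$ vertices,
with one $\nu\in\{1,2\}$ for all sites, and if the following hold for some
$P\ge r+1$.
\begin{enumerate}
\item[(C1)] Each vertex of a site $y$ has potential $(P+b(y))/\nu$ and weight in
$[1/\nu,(1+\delta)/\nu]$, where $\delta:=1/(3P\Theta)$.
\item[(C2)] The total flow between adjacent sites is the prescribed one. Between
nonadjacent sites it is at most $N^{-2}$. If $\nu=2$, the flow between the two
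vertices of a site is at least $\Theta$.
\end{enumerate}
The copy is \emph{symmetric} if, at each $\beta$, all nonempty unions of pin
sites have the same $\rho_\beta$.

\subsection{The minimizers of a copy}
Consider a copy at $\beta=M+t$, where $t\ge0$. For a nonempty vertex set $A$, let
$\|A\|:=|A|/\nu$ and let $\bar b(A)$ be the mean slope of its vertices. Put
\[
R_t(A):=\rho_{M+t}(A)-(M+t)P-2rM,\qquad
Q_t(A):=\frac{\ph(\pa A)}{\|A\|}+(M+t)\bar b(A)-2rM .
\]
The minimizers are the subpartitions that minimize the largest $R_t$. By (C1),
\begin{equation}\label{eq:RQ}
R_t(A)\le Q_t(A)\le R_t(A)+\delta\rho_{M+t}(A).
\end{equation}
We identify a union of blocks with the corresponding subset of $H^+$. For such a
set, the choice of $w_x$ and (C2) give
\begin{equation}\label{eq:Qg}
\bigl|\,\|A\|Q_t(A)-g_t(A)\bigr|\le2N,
\end{equation}
since each of the at most $N-2$ blocks has error at most $2$, and nonadjacent
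sites contribute at most $1$ in total.

Hence $R_t\le2M+rt$ on unions of blocks, and $R_t\le2M-rt$ on each anchor. As
there are $k$ anchors, every part of a minimizer has $R_t\le2M-rt$. For a union of
blocks or a part of a minimizer we thus have $\rho_{M+t}\le3P(M+t)$. So for these
sets the last term of (\ref{eq:RQ}) is at most $1+t/\Theta$.

Let $A$ be a part of a minimizer. Then $Q_t(A)\le3M-rt+t/\Theta$, and since
$r+1\le N$ this gives
\begin{equation}\label{eq:key}
\frac{\ph(\pa A)}{N}+(M+t)\bigl(\bar b(A)+r\bigr)\le3NM+\frac t\Theta .
\end{equation}
All slopes are at least $-r$, and $|A|\le2N$. We draw three conclusions.
\begin{itemize}
\item $A$ contains no ground vertex, for otherwise $\bar b(A)+r\ge4N$.
\item If $t>\Theta$, then $A$ does not meet $K_v$. Otherwise $\bar b(A)+r\ge1/N$,
whereas $t/N-t/\Theta\ge t/(2N)>3NM$.
\item If $t\le\Theta$, then $A$ is a union of blocks. Otherwise
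$\ph(\pa A)/N\ge\Theta/N=6NM$.
\end{itemize}
For $t\le\Theta$, (\ref{eq:RQ}) and (\ref{eq:Qg}) show that every nonempty union
of blocks satisfies
\begin{equation}\label{eq:Rg}
\bigl|\,\|A\|R_t(A)-g_t(A)\bigr|\le4N,\qquad 1\le\|A\|\le N.
\end{equation}
For $\lambda\ge1$ we have $N(\lambda+4N)+4N<\mu\lambda$, so (\ref{eq:Rg}) implies:
\begin{quote}
$(*)$ If $t\le\Theta$ and $H^+$ has a $k$-subpartition of level at most
$\lambda$, then every minimizer at $M+t$ has level less than $\mu\lambda$.
\end{quote}

We now prove (a)--(c) for a copy and any $\alpha\in[M,M+1]$. By
(\ref{eq:sizes}), at most $n^\eps$ vertices lie outside $K_v$. Note also that
$t_1\le M\le\Theta$.

{\it (a)} We show that no minimizer meets $K_v$. We may assume $t\le\Theta$. A
subpartition of level at most $\lambda$ exists by hypothesis if $t\le t_1$, and
the anchors form one if $t\ge t_1$. By $(*)$, a minimizer has level less than
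$\mu\lambda\le\mu^3$. If one of its parts contained $v$, that part would contain
all the anchors, by (A3). Deleting them would contradict the hypothesis, by (A2).

{\it (b)} By (A2) and $(*)$, every minimizer at the given $t$ has level less than
$\mu\lambda$. Suppose that one does not cover $v$. By (A1), each anchor
contributes at least $\mu\lambda$ to its part. Deleting the anchors therefore
empties no part and does not raise the level. This contradicts the hypothesis, so
every minimizer covers $K_v$.

{\it (c)} Assume that the copy is symmetric, and take $t=1$. Some part of the
given subpartition avoids $U$, so pins exist. Their common value $R$ of $R_1$
lies in $[-4N,4N]$. By (\ref{eq:Rg}), a union of blocks with $g_1\le-\mu$ has
$R_1<R$, and one with $g_1\ge\mu$ has $R_1>R$. Add the anchors to the part of $v$
in the given subpartition. Its largest $R_1$ is then $R$.

On the other hand, any minimizer has a part avoiding $U$. By the hypothesis and
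(A1)--(A3), this part consists of pins or has $g_1\ge\mu$, so it has $R_1\ge R$.
The given subpartition is therefore a minimizer, and it covers $K_v$.

\subsection{Integer graphs and binary vectors}
It remains to construct copies. For an integer graph, take the site graph with
unit weights and $P=r+1$, and join $z'$ to $z$ by an edge of flow $N^{-2}$. This is
a symmetric copy. Multiply all flows by $N^2$ and take $\alpha=N^2M$.

For a data set, each site consists of two points at distance $2$. Points of
different sites $y,y'$ will be at distance $D+e(y,y')$, where $D$ and $e(y,y')$
are even integers.

{\it Distances.} Put $J:=8N^2+1$. For distinct $y,y'\ne z'$, let $e(y,y'):=-2j$
if they are joined by an edge of flow $\kappa^j$, and $e(y,y'):=2J$ otherwise. The
distances to $z'$ are used to adjust the potentials:
\[
e(y,z'):=C+2b(y)-\sum_{y'\ne y,z'}e(y,y').
\]
Here $C\ge4J$ is an even integer of size $s^{O(1)}$, large enough that every
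$e(y,z')\ge C/2$. Then
\begin{equation}\label{eq:row}
\sum_{y'\ne y}e(y,y')=C+2b(y)
\end{equation}
for $y\ne z'$. Define $b(z')$ by (\ref{eq:row}). As $N\ge5$, we get
$b(z')\ge C/2\ge8N^2$. Let $E_0:=\max|e(y,y')|$, and let $D\ge4NE_0$.

{\it Coordinates.} Put $W:=(D+E_0)^2/2$. For each pair of sites, create
$W-(D+e(y,y'))^2/2$ coordinates in which exactly their four points equal $1$.
This number is an integer in $[0,2DE_0]$, and $2NDE_0\le W-2$. For each site, add
coordinates in which exactly its two points equal $1$, until they have $W-2$ ones.
Finally give each point two coordinates of its own. Every point now has $W$ ones.
The squared distance of two points is $2W$ minus twice the number of their common
ones, so all distances are as required.

{\it Weights.} By (\ref{eq:row}), the potential (\ref{eq:model}) of a point of
$y$ is $(2/N)(P+b(y))$, where $P:=(1+(N-1)D+C)/2$. Its weight lies between
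$\w_0$ and $\w_0+2N\kappa^{-(D-E_0)/2}$. Here $\w_0=1/\kappa$, or
$\w_0=1+1/\kappa$ if the term $y=x$ is included.

Put $\eta:=4\kappa^{-D/2}$ for $G_X$ and $\eta:=\kappa^{-D/2}$ for $T_X$. Divide
the flows by $\eta$, the weights by $2\w_0$ and the potentials by $4/N$. This
preserves minimizers when $\beta$ is replaced by $4\beta/(N\eta)$. Choose
$D=s^{O(1)}$ so large that
\[
2N\kappa^{1-(D-E_0)/2}\le\frac1{3P\Theta}\qquad\text{and}\qquad
\frac1{\kappa\eta}\ge\Theta .
\]
This is possible because $P$ grows only linearly with $D$. Now (C1) holds, and
the flow inside a site is at least $\Theta$. In $G_X$ the total rescaled flow
between two sites is $\kappa^{-e(y,y')/2}$, so (C2) follows from
(\ref{eq:sizes}).

{\it The spanning tree.} Suppose that the hub system is a forest. Then the site
graph without $z'$ is a tree. Its edges have length at most $D$, and all other
pairs of sites are farther apart. So every minimum spanning tree consists of the
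edges inside the sites, one edge for each edge of the site graph, and one edge
from $z'$ to a nearest site. This gives (C2) for $T_X$.

That nearest site is not a pin. Indeed, let $x$ be a pin and $y$ one of its ground
leaves. The leaf is adjacent only to $x$, while $x$ is also adjacent to $z$. Hence
\[
e(y,z')\le e(x,z')+16N^2-2J<e(x,z').
\]
The pin sites are therefore pairwise nonadjacent in $T_X$. They have equal
boundary flows, weights and potentials, so $T_X$ is a symmetric copy.

Finally take a rational $\alpha$ with $4\alpha/(N\eta)\in[M,M+1]$. This choice, like
the others, needs only $s^{O(1)}$ bits of precision. Lemma~\ref{lem:transfer} is
proved.

\section{The reductions}

The reductions for trees start from the following problem.

\problem{LIST SUM}{Nonempty sets $S_1,\dots,S_m$ of nonnegative integers, $m\ge2$,
and an integer $\tau$ with $0\le\tau\le S^*:=\sum_i\max S_i$.}
{Is $\tau$ a sum of one element from each set?}

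It contains SUBSET SUM, so it is $NP$-hard \cite{GJ}. By the sparsification lemma
\cite{IPZ} and the standard reduction from 3-SAT, ETH gives a constant $c_1>0$ such
that SUBSET SUM with $q$ numbers of $O(q)$ bits cannot be solved in time
$O(2^{c_1q})$. Split the numbers into $m$ groups and list the subset sums of each
group. This turns such an instance into a LIST SUM instance of length
\begin{equation}\label{eq:split}
2^{q/m}q^{O(1)}.
\end{equation}
Below, $s$ is the length of the given instance, increased to a sufficiently large
constant if necessary. In Section~\ref{sec:robust} it is also increased to $2^m$
if necessary.

\subsection{Trees}
The idea is to fix the optimal cost by means of pins. The remaining clusters then
only have to stay below this cost.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tree}]
Take hubs $o,x_1,\dots,x_m$, an isolated probe $v$, and $m$ pins. Join $o$ to $x_i$
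by a link with value $\xi_i\in2\mu S_i$. Put $k:=m+2$, $t_1:=\mu+1$ and
$Z:=2mF+4\mu(S^*+1)$. The forms are
\[
f_o=2\mu\tau-\mu-\sum_i\xi_i,\qquad f_{x_i}=\xi_i-Z,\qquad
f_v=mZ-2\mu\tau-\mu .
\]
The system is a forest.

Suppose that there is a solution, and take $\xi$ with $\sum_i\xi_i=2\mu\tau$. The
sets $A_o(\xi)$ and $\{v\}\cup\bigcup_iA_{x_i}(\xi)$ both have $g_1=-\mu$. With the
pins they form a $k$-subpartition. Let $U:=\{o,x_1,\dots,x_m\}$. By
Lemma~\ref{lem:link} and $f_v\ge\mu$, a nonempty set avoiding $U$ consists of pins
or has $g_1\ge\mu$. By Lemma~\ref{lem:transfer}(c), the instance is clean.

Suppose that there is no solution. We apply Lemma~\ref{lem:transfer}(a) with
$\lambda=1$. For any $\xi$, the pins together with $A_{x_1}(\xi)$ and $A_{x_2}(\xi)$
have level $0$. Assume that a subpartition of level less than $\mu$ has a part
$A\ni v$, and take $\xi$ from Lemma~\ref{lem:link}. If $A$ missed some $x_i$, then
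\[
g_t(A)\ge f_v-(m-1)Z-(\mu+2\mu S^*)-2mF\ge\mu .
\]
So $A$ contains every $x_i$. Each of the other $m+1$ parts contains a hub. Hence $o$
is the only hub of one of them, and $\ell(A)=0$. Lemma~\ref{lem:link} now gives
\[
2\mu\tau-\mu-\sum_i\xi_i<\mu,\qquad \sum_i\xi_i-2\mu\tau-\mu<\mu .
\]
Since $\sum_i\xi_i$ is a multiple of $2\mu$, it equals $2\mu\tau$, a contradiction.
So the instance is noisy.

This proves $coNP$-hardness. The reduction has $k=m+2$ and takes time $s^{O(1)}$,
with an exponent independent of $m$. By (\ref{eq:split}), an $O(I^{ck})$ algorithm
would solve SUBSET SUM in time $2^{O(c+1/m)q}q^{O(1)}$. For small $c$ and large $m$
this contradicts ETH.
\end{IEEEproof}

\subsection{Affinity graphs with two clusters}
Here the parameter $\beta$ plays the role of a quantifier. The following problem is
$\Sigma_2^p$-hard (Eggermont and Woeginger \cite{EW}; see also \cite{CCLW}).

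\problem{SUBSET SUM INTERVAL}{Positive integers $u_1,\dots,u_m$ and $J_0<J_1$, in
binary.}{Is there an integer in $[J_0,J_1)$ that is not a subset sum of the $u_i$?}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:graph}]
Let $B:=4\mu^2$, and call the numbers $Bu_1,\dots,Bu_m,1,2,4,\dots,B/2$ the
\emph{items}. An integer $j\ge0$ is a subset sum of the items exactly when
$\lfloor j/B\rfloor$ is a subset sum of the $u_i$.

Take hubs $x,x'$ and an isolated probe $v$. For each item $u$, join $x$ to $x'$ by a
link with values $\{0,u\}$. Put $k:=2$, $t_1:=B(J_1-J_0)$ and
\[
f_x=BJ_0+t-\sum_e\xi_e,\qquad f_{x'}=-f_x,\qquad f_v=2\mu .
\]
The graph $H$ has treewidth two, and so has the integer graph.

Suppose that some integer $j\in[J_0,J_1)$ is not a subset sum. At
$t:=B(j-J_0)+B/2$ every assignment has $|f_x|\ge2\mu^2$, and
$1\le t\le t_1-2\mu^2$. Consider a subpartition not covering $v$. Either one of its
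parts has no hub, or its parts separate $x$ from $x'$. In both cases its level is
at least $2\mu^2$, by Lemma~\ref{lem:link}. On the other hand, the complement of
$\{v\}$ has $g_t\le f_x+f_{x'}=0$, so together with $\{v\}$ it forms a subpartition
of level $2\mu$. By Lemma~\ref{lem:transfer}(b) with $\lambda=2\mu$, the instance is
strongly clean.

Suppose that every integer of the interval is a subset sum. For each $t\in[0,t_1]$
some assignment has $|f_x|\le1$, which gives a subpartition of level at most $1$.
Assume that, at some $t\ge0$, two parts $A\ni v$ and $A'$ both have $g_t<\mu$. By
Lemma~\ref{lem:link}, $A'$ contains a hub and $A$ contains a hub besides $v$. So $x$
and $x'$ lie in different parts, and
\[
g_t(A)+g_t(A')\ge f_v+f_x+f_{x'}=2\mu,
\]
a contradiction. By Lemma~\ref{lem:transfer}(a) with $\lambda=1$, the instance is
noisy.
\end{IEEEproof}

\subsection{Trees with arbitrary tie-breaking}\label{sec:robust}
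Now the digits of $t$ encode a candidate solution. In a tree the value of a link is
seen by only two hubs, so each digit has to be read many times. Some hubs bound a
digit from above and others bound it from below, and the inequalities force
consistency.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:robust}]
Write $S_i=\{s_{i,j}:0\le j<|S_i|\}$, and let $L\ge2$ bound every $|S_i|$. Put
$\Delta:=2\mu^2$ and $Y:=\Delta(S^*+1)L^m$. For $\theta\in\{0,1\}$ and $i\le m$, define
\[
B_i^\theta:=\bigl\{\Delta\bigl(j(S^*+1)L^{m-i}+\theta s_{i,j}\bigr):
0\le j<|S_i|\bigr\},\qquad
\gamma_i^\theta:=\sum_{i<i'\le m}\max B_{i'}^\theta .
\]
Summing the geometric series shows that distinct elements of $B_i^\theta$ differ by
at least $\gamma_i^\theta+\Delta$. It also shows that the sumset
$B^\theta:=B_1^\theta+\dots+B_m^\theta$ lies in $[0,Y-\Delta]$. Moreover,
\begin{equation}\label{eq:sol}
\text{there is a solution}\iff
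\text{some $x\in B^0$ has $x+\Delta\tau\in B^1$}.
\end{equation}
For the forward direction use the same indices $j$ in both sumsets. For the
converse, divide by $\Delta$ and reduce modulo $S^*+1$.

{\it The system.} Take a power $F\ge\max(2^{m+4}Y,\mu^3)$. Put $W_i:=2^{i+1}Y$ for
$i\le m$, and put $W_{m+1}:=F$, $B_{m+1}^\theta:=\{0\}$, $\gamma_{m+1}^\theta:=0$ and
$t^\theta:=t-1+\theta\Delta\tau$. For $1\le i\le m+1$ we define rooted trees of hubs
$\cU_i^\theta$ and $\cL_i^\theta$, each with a link from its root to a parent.
\begin{itemize}
\item The root of $\cU_i^\theta$ has new copies of
$\cL_1^\theta,\dots,\cL_{i-1}^\theta$ as its subtrees. Its parent link has a value
$u_i\in B_i^\theta\cup\{W_i\}$. Its form is
$t^\theta-\gamma_i^\theta-u_i-\sum_{j<i}l_j$, where the $l_j$ are the values of the
links to its children.
\item The root of $\cL_i^\theta$ has new copies of
$\cU_1^\theta,\dots,\cU_{i-1}^\theta$ as its subtrees. Its parent link has a value
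$l_i\in B_i^\theta\cup\{-W_i\}$. Its form is $l_i+\sum_{j<i}u_j-t^\theta$, where the
$u_j$ are the values of the links to its children.
\end{itemize}
Each of these trees has $2^{i-1}$ hubs. A \emph{tester} consists of the four trees
$\cU_{m+1}^\theta,\cL_{m+1}^\theta$, $\theta\in\{0,1\}$. Attach seven testers to the
probe $v$, and let $f_v$ be the sum of the fourteen differences $u_{m+1}-l_{m+1}$.
Thus $f_v$ is $F$ times the number of nonzero links at $v$. Add an isolated
\emph{spare} hub with form $\mu$. Put $k:=28\cdot2^m+1$ and $t_1:=2Y$. The system is
a forest with $k+1$ hubs.

{\it If there is a solution.} Take $x$ as in (\ref{eq:sol}) and $t:=x+1$, so that
$t^\theta\in B^\theta$. Give every link of index $i\le m$ the $i$th summand of
$t^\theta$, and give the links at $v$ the value $0$. All forms except the spare one
are nonpositive, so (\ref{eq:canon}) gives a subpartition of level at most $0$. A
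subpartition not covering $v$ has either a part with no hub or a part whose only hub
is the spare. Its level is at least $\mu$. By Lemma~\ref{lem:transfer}(b) with
$\lambda=1$, the instance is strongly clean.

{\it If there is no solution.} We apply Lemma~\ref{lem:transfer}(a) with
$\lambda=\mu$. For $t\in[0,t_1]$ we have $|t^\theta|\le3Y$, while
$W_i-\sum_{j<i}W_j\ge4Y$. Choosing $u_i=W_i$ and $l_i=-W_i$ everywhere makes all forms
in the testers nonpositive. Together with the spare hub this gives a subpartition of
level $\mu$.

Assume that, at some $t\ge0$, a subpartition of level less than $\mu^2=\Delta/2$
covers $v$. Take $\xi$ from Lemma~\ref{lem:link}. Every part contains a hub. So, with
at most two exceptions, every hub is the only hub of some part. Hence in at least five
testers all forms are less than $\Delta/2$.

Fix such a tester and a value of $\theta$. We claim that for $i\le m$ every value
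$u_i$ occurring there is at least every value $l_i$. Adding the forms of the two roots
concerned gives
\[
l_i-u_i+\sum_{j<i}(u_j-l_j)<\gamma_i^\theta+\Delta .
\]
By induction the sum is nonnegative. If $l_i>u_i$, then both values lie in $B_i^\theta$
and differ by at least $\gamma_i^\theta+\Delta$, which is impossible. This proves the
claim.

Suppose that $u_{m+1}=l_{m+1}=0$. The forms of the two top roots give
\[
\sum_{j\le m}u_j-\Delta/2<t^\theta<\sum_{j\le m}l_j+\Delta/2 .
\]
Each $u_j-l_j$ is a nonnegative multiple of $\Delta$. Hence $u_j=l_j\in B_j^\theta$ for
all $j\le m$, and $t^\theta$ is at distance less than $\Delta/2$ from $B^\theta$. If this
happened for both values of $\theta$, then (\ref{eq:sol}) would give a solution. So each
of the five testers has a nonzero link at $v$, and $f_v\ge5F$.

The form of a copy of $\cU_1^0$ in one of these testers shows that $t-1<5Y$. So
$|t^\theta|\le6Y$, and every form in the system is at least
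$-(7Y+W_1+\dots+W_m+F)\ge-2F$. The part containing $v$ has at most one other hub and at
most one whole link. By Lemma~\ref{lem:link}, its $g_t$ is at least
$5F-2F-2F>\mu^2$, a contradiction. So the instance is noisy.

Finally take $m=\lceil\sqrt q\,\rceil$ in (\ref{eq:split}). Then $s$ and $I$ are
$2^{O(\sqrt q)}$. An $I^{o(\log I)}$ algorithm would solve SUBSET SUM in time $2^{o(q)}$,
contradicting ETH.
\end{IEEEproof}

\appendix[Proof of Proposition~\ref{pro:upper}]
In the instances constructed above, a vertex of $K_v$ is an outlier exactly in the
noisy case. This gives both hardness statements.

Let $\Omega:=\w(V)+\ph(E)+\sum_x|p(x)|$. Call a fraction \emph{critical} if its
numerator and denominator are at most $2\Omega^2$ in absolute value. Two distinct lines
$\beta\mapsto\rho_\beta(A)$ can meet only at a critical fraction. So the family of
minimizers is constant on each open interval containing no critical fraction. By
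continuity, these subpartitions remain minimizers at the ends of the interval. Hence
$x\notin O_{k,\alpha}(G)$ if and only if some minimizer covers $x$ at $\beta=\alpha$ or
at a critical $\beta>\alpha$.

Such a $\beta$ and a subpartition form a certificate of polynomial length. Optimality of
the subpartition is a $coNP$ statement, so being an outlier is in $\Pi_2^p$. If $\beta$
has denominator $b$, distinct values of $\rho_\beta$ differ by at least $1/(b\Omega^2)$.
On a tree with potentials, one can decide with linearly many arithmetic operations
whether some $k$-subpartition has cost at most a given number (\cite{DJ},
\cite[Theorem~2]{DJS}). One such call checks optimality, so on trees the problem is in
$coNP$.

Now let the weights of the tree be unary. There are polynomially many critical fractions.
If $\alpha$ is not critical, replace it by a fraction with numerator and denominator
$\Omega^{O(1)}$ in the same interval. For each $\beta$ to be tested, compute the optimal
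cost $\rho^*$ by binary search, and call
\[
\ph(\pa A)+\beta p(A)-\rho^*\w(A)
\]
the \emph{excess} of $A$. After clearing denominators, all partial sums of its terms are
integers of absolute value $\Omega^{O(1)}$. Excess is additive over components. Hence
some minimizer covers $x$ exactly when there are disjoint nonempty sets
$A_1\ni x,A_2,\dots,A_k$ of nonpositive excess with $A_2,\dots,A_k$ connected.

This can be decided by dynamic programming. Root the tree, and for the subtree of each
vertex $y$ store all attainable records consisting of:
\begin{itemize}
\item whether $y$ is uncovered, in $A_1$, or in another part;
\item the excess accumulated by $A_1$;
\item the excess accumulated by the other part containing $y$, if there is one;
\item the number of other parts already completed.
\end{itemize}
The vertex $x$ is forced into $A_1$. Merge the children one at a time, either keeping the
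connecting edge inside a part or charging its flow to the parts at its ends. A part other
than $A_1$ is completed at its top vertex, where its excess must be nonpositive. At the
root, accept if $k-1$ other parts are completed and $A_1$ has nonpositive excess. There are
polynomially many records, which completes the proof.

\end{document}
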